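# Reversible Markov Abstractions: Nearly Tight Bounds for PAC Reinforcement Learning without Distinguishability

Claude

*Autonomous unpublished manuscript*

## Abstract

Known PAC guarantees for reinforcement learning with Markov abstractions depend on the distinguishability of the abstract states, which can be exponentially small. We determine how far this dependence can be removed when the abstraction is *reversible*, meaning that no step merges two states. The class covers Markov Decision Processes and several standard non-Markov domains. For $n$ states and $|A|\le n$ actions, we show that every agent needs $\exp(\Omega(\sqrt{n|A|}))$ episodes in the worst case. We also show that $\exp(O(\sqrt{n|A|}\log^2 n))$ episodes suffice when the other parameters are polynomial in $n$, with no assumption on distinguishability or reachability. Finally, we show that a single merging transition can raise the cost to $\exp(\Omega(n))$, already with two actions.

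## 1 Introduction

In non-Markov Reinforcement Learning (RL), an agent has to work out from experience which histories it may treat alike. [Ronca et al., 2022] call a dynamics-preserving map from histories to finitely many states a *Markov abstraction*, and they learn one by interleaving automata learning with Markov RL. Their guarantee inherits from automata learning a dependence on *distinguishability*, the least distance between the futures of two states under uniformly random actions. They attribute their weak results on domains such as Rotating MAB and Rotating Maze to this parameter, and they propose better automata learning as a remedy. We ask how much any remedy can achieve.

For arbitrary abstractions with $n$ states, a combination lock forces $\exp(\Omega(n))$ episodes [Moore, 1956; Krishnamurthy et al., 2016]. A lock, however, sends all failed attempts to one state, whereas the two rotating domains only permute their hidden state. We study the *reversible* abstractions, where states never merge, and we prove three results.

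1. Every agent needs $\exp(\Omega(\sqrt{n|A|}))$ episodes on this class, for $2\le|A|\le n$ (Theorem 3).
2. This exponent is tight up to logarithmic factors (Theorem 2). For a fixed number of actions, distinguishability can thus be removed at a subexponential price, while the existing guarantees are exponential on the same class.
3. If one letter may merge one pair of states, then $\exp(\Omega(n))$ episodes are needed (Theorem 4).

Most of the work goes into the second result. All our bounds count episodes, and we make no claim of computational efficiency.

PAC bounds for Regular Decision Processes [Brafman and De Giacomo, 2019] start with [Ronca and De Giacomo, 2021]. The offline bounds of [Cipollone et al., 2023; Deb et al., 2025] also assume that states are separated, the latter in a more flexible metric. [Murjani and Patel, 2026] show how to decide whether a given policy separates two given models. The revealing conditions for POMDPs [Liu et al., 2022] play a similar role. To our knowledge, no bound subexponential in $n$ was known for reversible abstractions.

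The closest work on reversibility is [Rivest and Schapire, 1993; 1994], where permutation automata are learned in polynomial time from random experiments. There, outputs are deterministic, the learner chooses every letter, and an experiment can last as long as needed. Here the environment chooses part of each letter, with state-dependent probabilities, and it ends the episode. Theorem 3 shows that the polynomial bound does not carry over. [Braverman et al., 2014] use injectivity to limit the progress of a regular branching program in terms of its width. Our counting argument follows that idea, and the first of our hard domains is a routine reversible version of the lock.

We borrow several other tools. Testing against a reference automaton goes back to [Vasilevskii, 1973; Chow, 1978]. The passage from testing to learning follows [Hegedüs, 1995; Foster et al., 2021]. We also use the greedy filtering of [Charikar et al., 2002], a logarithmic design over occupancy measures as in [Li et al., 2024], and a level-set comparison in the style of [Lovász and Simonovits, 1990].

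The body contains proof sketches, and Appendix A contains the complete arguments.

## 2 Preliminaries

**Decision Processes.** We fix finite sets of actions $A$, observations $O$ and rewards $R\subseteq[0,1]$, with $|A|\ge2$. Let $Y=OR$, and let $\zeta$ denote termination. A *letter* is an element $ay$ of $AY$, and a *history* is a string of letters. A *process* $P$ gives a distribution $P(\cdot|h,a)$ over the *responses* $Y\cup\{\zeta\}$, for every history $h$ and action $a$. We omit $h$ when it is empty. The process $P_h$ is defined by $P_h(\cdot|h',a)=P(\cdot|hh',a)$.

A *policy* $\pi$ chooses actions from the history, possibly at random. We write $P^\pi$ for the distribution of the episode and $v_P(\pi)$ for its expected total reward. At *step* $t\ge0$ the history is $h_t$ and the action is $a_t$. A policy is *$\epsilon$-optimal* if its value is within $\epsilon$ of the best value.

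**Automata.** An *automaton* $M$ has finitely many states, an initial state $x_0$, a successor $x\sigma$ for every state $x$ and letter $\sigma$, and response distributions $M(\cdot|x,a)$. Started at $x$, it defines the process $M_x(\cdot|h,a)=M(\cdot|xh,a)$. We identify $M$ with $M_{x_0}$. The map $h\mapsto x_0h$ is a Markov abstraction, and we consider abstractions given in this form, as in Theorem 2 of [Ronca et al., 2022].

**Sample Complexity.** An agent knows a class of automata but not the member it faces. The *sample complexity* of the class is the least $K$ such that some agent, on every member, outputs an $\epsilon$-optimal policy after $K$ episodes with probability at least $1-\delta$.

**Distances.** For an integer $H\ge2$, a process or automaton is *leaky* if all its response distributions give $\zeta$ probability at least $1/H$. Its episodes have at most $H$ steps in expectation. Let $P$ and $Q$ be leaky. For an episode $\omega$, let $\pi[\omega]$ be the product of its action probabilities, and let $p_t$ and $p'_t$ be the probabilities of its response at step $t$ under $P$ and $Q$. Define

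$$d_\pi(P,Q)=1-\sum_\omega\pi[\omega]\prod_t\min(p_t,p'_t),\qquad d(P,Q)=\sup_\pi d_\pi(P,Q).\tag{1}$$

Thus $d_\pi$ is the probability that the two processes ever disagree when their responses are maximally coupled at each step. It is a form of adapted total variation, cf. [Eckstein and Pammer, 2024]. Let $\Delta_t$ be the total variation distance between $P(\cdot|h_t,a_t)$ and $Q(\cdot|h_t,a_t)$.

**Lemma 1.** *The following hold for leaky processes.*

*(a) Both $d_\pi$ and $d$ are pseudometrics.*

*(b) Let $T$ be a stopping time, with $T=\infty$ if the episode ends first, and let $\pi_T$ be the continuation of $\pi$ after $h_T$. With expectations under $Q^\pi$, we have $d_\pi(P,Q)\ge\mathbb E[\Delta_0]$ and*

$$\mathbb E\big[d_{\pi_T}(P_{h_T},Q_{h_T});T<\infty\big]\le d_\pi(P,Q)\le\mathbb E\Big[\sum_{t<T}\Delta_t\Big]+\mathbb E\big[d(P_{h_T},Q_{h_T});T<\infty\big].$$

*(c) Policies form a compact convex set under mixing, on which $d_\pi(P,Q)$ and $v_P(\pi)$ are affine and continuous. Leaky processes form a compact set, on which $d$ is continuous.*

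*(d) $|v_P(\pi)-v_Q(\pi)|\le H\,d_\pi(P,Q)$ and $d_\pi(P,Q)^2\le\frac H2\mathrm{KL}(P^\pi\|Q^\pi)$.*

## 3 Reversible Abstractions

**Definition 1.** An automaton $M$ is *reversible* if, for every letter $ay$, the map $x\mapsto xay$ is injective on the states with $M(y|x,a)>0$. The class $\mathrm{Rev}(n,L)$ consists of the reversible automata with at most $n$ states whose expected number of steps is at most $L$, from every state and under every policy.

Transitions of probability zero can be redirected without affecting episodes, and unreachable states can be added. We may therefore assume that there are exactly $n$ states and that every letter permutes them. We call this a *permutation automaton*. Its response distributions are unrestricted.

### 3.1 Related Classes of Decision Processes

**MDPs.** An agent can pair each observation with the previous one, which only squares $|O|$. Every MDP then becomes reversible, since each letter can be produced by only one state.

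**Benchmark domains.** The same pairing works whenever a state consists of the last observation and a hidden part that each step permutes. In Rotating MAB [Abadi and Brafman, 2020], the hidden part counts rewards modulo the number of arms. In Rotating Maze it counts actions modulo the period. In Enemy Corridor it is a bit that collisions flip. Adding a step counter to fix the episode length preserves reversibility. The natural automata of the other four domains in [Ronca et al., 2022] merge states.

**Distinguishable processes.** Reversibility does not imply good distinguishability. Show the agent a fair bit, and then let it walk through $m$ cells, where one action advances and the other ends the episode. At the end, reward it for repeating the bit. This automaton is reversible and has $2m+O(1)$ states. Under uniform actions, the futures of the two states at the entrance have total variation distance $2^{-m}$. Hence bounds that grow polynomially with inverse distinguishability under uniform actions are $\exp(\Omega(n))$ on $\mathrm{Rev}(n,n)$, even if distinguishability is measured in total variation.

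## 4 Our Approach to RL without Distinguishability

We reduce learning to testing. Given a reference process, we look for one policy that exposes every reversible automaton that is far from it. The induction requires testing several states of the same automaton together. Throughout this section and its proofs, a *model* is a leaky permutation automaton with $n$ states.

**Definition 2.** A policy $\pi$ is a *$(w,\eta,\xi)$-test* for a leaky process $Q$ if, for every model $M$ and every set $Z$ of $w$ of its states,

$$\sum_{x\in Z}d_\pi(M_x,Q)<\eta\quad\text{implies}\quad d(M_x,Q)\le\xi\ \text{ for all }x\in Z.$$

We need $w=1$, and the requirement is vacuous for $w>n$. Two modules together pass from $2w$ to $w$.

### 4.1 First Module: Compression

Suppose that no fixed policy tells $Q$ from $w$ selected states of a random model. Then $Q$ is close to a small automaton.

**Lemma 2.** *Let $Q$ be leaky and $r\in(0,1)$. Take finitely many models $M^i$ with probabilities $\mu_i$, and a set $Z^i$ of $w$ states in each. Suppose that*

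$$\sum_i\mu_i\sum_{x\in Z^i}d_\pi(M^i_x,Q)\le r\quad\text{for every }\pi.$$

*Then some leaky automaton $B$ with at most $n/w$ states satisfies $d(Q,B)\le7n^2Hr\ln(e/r)$.*

*Proof sketch.* Permutations keep the $w$ states distinct, so each typical $Q_h$ is again imitated by $w$ states. Distant processes need nearly disjoint imitators, so at most $n/w$ of them fit. ∎

The automaton $B$ need not be reversible.

### 4.2 Second Module: Exploration

For a small reference automaton, tests for $2w$ states yield a test for one state. For $\varphi\in(0,1/6]$, put

$$q=\sqrt{n|A|},\qquad W=(n|A|H/\varphi)^4.$$

**Lemma 3.** *Let $1\le w\le n$ and $\eta'\in(0,1]$, and let $B$ be a leaky automaton with at most $n/w$ states. If every $B_c$ has a $(2w,\eta',\xi')$-test, then $B$ has a $(1,\eta'W^{-14q},\xi'+5\varphi)$-test.*

*Proof sketch.* We design a policy on $B$, and let $u(x,c)$ be the distance it achieves between $M_x$ and $B_c$. We bound how much any other policy can make $u$ grow.

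If fewer than $m$ states of $M$ have $u$-values just below the largest value seen so far, injectivity makes growth slow. Such steps add about $m\cdot n|A|/w$ to $\log u$ in total. Otherwise, growth by a polynomial factor overtakes $m$ further states, and these cannot be merged away later. After about $w/m$ such events, $2w$ states have been overtaken and the given tests apply. The choice $m=w/q$ makes both contributions of order $q$, up to logarithms. ∎

### 4.3 Overall Approach

**Theorem 1.** *Let $\xi\in(0,1]$, $\ell=\lfloor\log_2n\rfloor+1$, and*

$$\eta=(6\ell n|A|H/\xi)^{-64\ell\sqrt{n|A|}}.$$

*For every leaky process $Q$ there is a policy $\pi_Q$ such that every model $M$ with $d(M,Q)>\xi$ satisfies $d_{\pi_Q}(M,Q)\ge\eta$.*

*Proof sketch.* If $Q$ had no test for $w$ states, the minimax theorem would give the hypothesis of Lemma 2. Lemma 3, applied to the resulting automaton and the tests for $2w$ states, then gives a contradiction. We halve $w$ a total of $\ell$ times. ∎

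The process $Q$ need not have finitely many states. This allows Algorithm 1 to test a Bayesian mixture of models. The algorithm makes the environment leaky by recording $\zeta$ in place of each response with probability $1/H$, and then ignoring the rest of that episode.

> **Algorithm 1: ReversibleRL**
>
> 1. Set $H=\lceil2L^2/\epsilon\rceil$ and $\xi=\epsilon/(12H)$. Choose $K$ as in the proof of Theorem 2.
> 2. Let $\mathcal F$ be the set of models on $\{1,\dots,n\}$, with initial state $1$, whose probabilities are multiples of $1/(2|Y|HK)$. Put the uniform prior on $\mathcal F$.
> 3. For $k=1,\dots,K$, let $Q_k$ be the posterior mixture, play one episode with $\pi_{Q_k}$, and update the posterior.
> 4. Take $Q_k$ as a candidate, for a uniformly random $k$.
> 5. Run Lines 2–4 independently $O(\log(2/\delta))$ times. Choose a candidate within distance $2\xi$ of more than half of the candidates, or any candidate if there is none.
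> 6. Return an optimal policy for the chosen candidate.

**Theorem 2.** *For $n\ge2$, $L\ge1$ and $\epsilon,\delta\in(0,1)$, the sample complexity of $\mathrm{Rev}(n,L)$ is at most*

$$\Big(\frac{n|A|L}{\epsilon}\Big)^{O(\sqrt{n|A|}\,\log n)}\cdot|Y|\log(2|Y|)\cdot\log\frac2\delta.$$

*Proof sketch.* The total prediction error of the mixture, in KL divergence, is about $\ln|\mathcal F|$. By Theorem 1, each round with an inaccurate $Q_k$ contributes at least $2\eta^2/H$ to it. ∎

## 5 Hard Domains

We now show that neither the exponent nor the hypothesis of Theorem 2 can be substantially improved. The bounds hold for every agent, regardless of its computational resources. In this section $R=\{0,1\}$, $\epsilon=1/4$ and $\delta=1/2$.

Each domain depends on a random secret $z$ and starts in state $(0,0)$. Rewards are zero, and the observation is a fixed symbol, unless stated otherwise.

**Square Lock.** Let $w=\lfloor\sqrt n\rfloor-1$, and let $z$ be uniform in $A^w$. The states are $(t,j)$ with $0\le t,j\le w$. For $t<w$, action $z_{t+1}$ exchanges the values $t$ and $t+1$ of $j$, and the other actions leave $j$ unchanged. Then $t$ increases by one. Entering $(w,w)$ pays $1$. States with $t=w$ terminate.

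**Timed Lock.** For $33\le|A|\le n$, let

$$b=\lfloor(|A|-1)/8\rfloor,\qquad k=\lfloor\sqrt{n/(2b)}\rfloor,\qquad w=bk.$$

Let $z$ be uniform among the strings in $A^w$ with no two consecutive symbols equal. The states are $(i,j)$ with $0\le i<k$ and $0\le j\le w$. States with $j=w$ terminate.

In the other states, each step produces a visible *tick* with probability $1/(2b)$. A tick increases $i$, or terminates the episode if $i=k-1$. If the episode continues, action $a$ exchanges the values $l-1$ and $l$ of $j$ for every $l$ with $z_l=a$. These exchanges are disjoint. Entering $j=w$ pays $1$.

**Theorem 3.** *There is $c>0$ such that, for all sufficiently large $n$ and all $2\le|A|\le n$, the sample complexity of $\mathrm{Rev}(n,n)$ with two observations is at least $\exp(c\sqrt{n|A|})$.*

*Proof sketch.* Square Lock covers $|A|\le32$. In Timed Lock, a reward requires $z$ to be a subsequence of the actions. Short episodes contain an exponentially small fraction of the secrets, and the ticks make long episodes exponentially rare. ∎

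Theorems 2 and 3 together give the following. For $2\le|A|\le n$, for $L\ge n$, and for $L$ and $|O|\ge2$ polynomial in $n$, the sample complexity $K$ of $\mathrm{Rev}(n,L)$ satisfies

$$\Omega\big(\sqrt{n|A|}\big)\le\ln K\le O\big(\sqrt{n|A|}\,\log^2n\big).$$

**Slippery Ladder.** Let $w=\lfloor n/2\rfloor-1$ and $O=\{0,\dots,w^4\}$. The secret assigns an independent fair bit $z(o)$ to each $o\ne0$. The states are $(j,s)$, with height $0\le j\le w$ and side $s\in\{0,1\}$. Entering height $w$ pays $1$, and states at that height terminate. Elsewhere, each step terminates with probability $1/(6w)$. If it does not, the two actions work as follows.

- Action *flip* shows $0$ and changes the side.
- Action *move* shows $0$ with probability $1/2$. In that case $(j,0)$ stays in place, and $(j,1)$ goes to $(\max(j-1,0),1)$.
- Otherwise *move* shows a uniform $o\neq0$. It sends $(j,0)$ to $(j+1,0)$, sends $(j,1)$ to $(j-1,1)$ for $j\ge1$, and sends $(0,1)$ to $(0,0)$. Then $z(o)$ is added to the side modulo $2$.

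The only violation of Definition 1 is that *move* with observation $0$ merges $(0,1)$ and $(1,1)$.

**Theorem 4.** *Consider automata with at most $n$ states, two actions, at most $n^4$ observations, and at most $3n$ expected steps from every state, in which injectivity fails for just one letter and one pair of states. Their sample complexity is $\exp(\Omega(n))$.*

*Proof sketch.* An agent that knows $z$ always moves on side $0$. For any other agent the side is usually a fresh random bit, so its height drifts downwards. ∎

Without the merge, Theorem 2 gives $\exp(O(\sqrt n\log^2n))$ for the same parameters.

## 6 Conclusion and Future Work

On reversible abstractions, the price of removing distinguishability from the guarantee of [Ronca et al., 2022] is exponential in $\sqrt{n|A|}$, up to logarithmic factors in the exponent. No improvement to the automata learner or to the exploration strategy can lower it. With two actions, one merging transition makes it exponential in $n$. These are worst-case statements, and particular benchmark domains may be much easier.

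The factor $\log^2n$ between the exponents remains open. So does the case where some letters reset all states to one, which includes Reset-Rotating MAB. A running time that matches Theorem 2 appears much harder to obtain. The noisy-parity automata of [Kearns et al., 1994] can be taken reversible, with linearly many states, and no algorithm is known to learn noisy parities on $m$ bits in time $\exp(\tilde O(\sqrt m))$.

## A Proofs

We use the *maximal inequality*: a non-negative supermartingale that starts at $1$ ever reaches a value $\lambda$ with probability at most $1/\lambda$.

### Proof of Lemma 1

Put $\chi_t=\min(1,p_t/p'_t)$. Then $d_\pi(P,Q)=\mathbb E_{Q^\pi}[1-\prod_t\chi_t]$ and $\mathbb E[1-\chi_t\mid h_t,a_t]=\Delta_t$.

(a) Symmetry and $d_\pi(P,P)=0$ follow from (1). Let $P''$ be a third process, with probabilities $p''_t$, and put $\chi''_t=\min(1,p''_t/p'_t)$. Since $\min(p_t,p''_t)\ge p'_t\chi_t\chi''_t$, we have

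$$1-d_\pi(P,P'')\ge\mathbb E_{Q^\pi}\Big[\prod_t\chi_t\prod_t\chi''_t\Big]\ge\mathbb E_{Q^\pi}\Big[\prod_t\chi_t+\prod_t\chi''_t-1\Big].$$

This is the triangle inequality for $d_\pi$. Taking suprema gives it for $d$.

(b) Take expectations in $1-\chi_0\le1-\prod_t\chi_t$ and in

$$1-\prod_{t\ge T}\chi_t\ \le\ 1-\prod_t\chi_t\ \le\ \sum_{t<T}(1-\chi_t)+1-\prod_{t\ge T}\chi_t.$$

(c) Represent a policy by the products $\pi[ha]\in[0,1]$ of its action probabilities. These are characterised by $\sum_a\pi[a]=1$ and $\sum_{a'}\pi[haya']=\pi[ha]$. They form a compact convex set in the product topology, and convex combinations correspond to mixtures. Leaky processes form a product of compact sets.

Episodes with more than $T$ steps contribute at most $(1-1/H)^T$ to the sum in (1). So $d_\pi(P,Q)$ is a uniform limit of polynomials in finitely many coordinates, each affine in $\pi$. It is therefore jointly continuous, and its maximum over $\pi$ is continuous. Rewards after the first $T$ steps contribute at most $H(1-1/H)^T$ to a value, so the same argument applies to $v_P(\pi)$.

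(d) Couple the responses maximally until the first disagreement. Earlier rewards coincide. Given a disagreement, the expected reward from that step onwards lies in $[0,H]$ in both processes. This proves the first bound. For the second, use (b) with $T=\infty$ and with $P$ and $Q$ exchanged. Cauchy–Schwarz, Pinsker's inequality and the chain rule give

$$d_\pi(P,Q)^2\le\Big(\mathbb E_{P^\pi}\sum_t\Delta_t\Big)^2\le H\,\mathbb E_{P^\pi}\sum_t\Delta_t^2\le\tfrac H2\mathrm{KL}(P^\pi\|Q^\pi).\qquad∎$$

### Proof of Lemma 2

A *selection* $S$ consists of a set $S^i$ of $w$ states of $M^i$ for each $i$. For a leaky process $P$, define

$$g(P)=r+\min_S\max_\pi\sum_i\mu_i\sum_{x\in S^i}d_\pi(M^i_x,P).$$

By Lemma 1(a), $g$ is $w$-Lipschitz in $d$, and hence continuous. Also $g\ge r$ and $g(Q)\le2r$. We claim that, for every $P$ and $a$,

$$\sum_{y\in Y}P(y|a)\,g(P_{ay})\le g(P).\tag{2}$$

Let $S$ be optimal for $P$. Its image under $ay$ is a selection, because letters act as permutations. Let $\pi_y$ attain the inner maximum for this image and $P_{ay}$. Apply the lower bound of Lemma 1(b), with $T=1$, to the policy that plays $a$ and then $\pi_y$. This gives $g(P)-r\ge\sum_yP(y|a)(g(P_{ay})-r)$, which implies (2).

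**Choosing the states.** Put $C=3n^2$. Choose processes $c^1,c^2,\dots$ in order, where $c^j$ minimises $g$ over the compact set

$$\{P:\ d(P,c^l)\ge Cg(P)\text{ for all }l<j\}.$$

Stop when this set is empty. The sets are nested, so $g(c^l)\le g(c^j)$ for $l<j$.

Let $S_j$ be an optimal selection for $c^j$, and put $o_{lj}=\sum_i\mu_i|S_l^i\cap S_j^i|$. For $l<j$, the triangle inequality gives $o_{lj}\,d_\pi(c^l,c^j)\le g(c^l)+g(c^j)\le2g(c^j)$ for every $\pi$. Since $d(c^l,c^j)\ge Cg(c^j)$, it follows that $o_{lj}\le2/C$.

Suppose that $k=\lfloor n/w\rfloor+1$ processes are chosen. Then $kw\ge n+1$ and $k\le n+1$. For each $i$, the union of $S^i_1,\dots,S^i_k$ has at most $n$ elements. Averaging the inclusion–exclusion lower bound over $i$ gives

$$n\ge kw-\sum_{l<j}o_{lj}\ge n+1-\frac{n(n+1)}{3n^2}>n.$$

This is impossible, so at most $n/w$ processes are chosen.

For any leaky $P$, let $[P]$ be the first $c^l$ with $d(P,c^l)<Cg(P)$. The process $P$ was eligible when that $c^l$ was chosen. Hence

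$$d(P,[P])\le Cg(P),\qquad g([P])\le g(P).\tag{3}$$

**The automaton.** The states of $B$ are the chosen processes, and the initial state is $[Q]$. State $c$ responds to $a$ according to $c(\cdot|a)$, and its successor under $ay$ is $[c_{ay}]$. We show by induction on $T$ that every state satisfies

$$d(c,B_c)\le TCg(c)+(1-1/H)^T.$$

The case $T=0$ is trivial. The processes $c$ and $B_c$ have the same first response. So Lemma 1(b), the induction hypothesis and (3) give

$$d(c,B_c)\le\max_a\sum_yc(y|a)\,d(c_{ay},B_{[c_{ay}]})\le\max_a\sum_yc(y|a)\big((T+1)Cg(c_{ay})+(1-1/H)^T\big).$$

Now (2) and leakiness complete the induction. With $T=\lceil H\ln(1/r)\rceil$ and (3), we obtain

$$d(Q,B)\le2(T+1)Cr+r\le7n^2Hr\ln(e/r).\qquad∎$$

### Proof of Lemma 3

Let $B$ have $N\le n/w$ states and initial state $c_0$. Put $G=N|A|$ and $\beta=1/H^2$.

**Step 1: a Markov policy on $B$.** We construct a Markov policy $\bar\pi$ with the following property. Let $\kappa(c)$ be the probability that $\bar\pi$, started at $c$, never returns to $c$. Define the *cost* of a step as $\gamma(c,a)=\kappa(c)/\bar\pi(a|c)$. Then

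$$\text{from every state of }B\text{, every policy has expected total cost at most }G.\tag{4}$$

Consider the expected visit counts $\nu(c,a)$ of all policies from all initial distributions $\iota$. They are non-negative and satisfy

$$\sum_a\nu(c,a)=\iota(c)+\sum_{c',a,y:\ c'ay=c}\nu(c',a)B(y|c',a).$$

Conversely, a non-negative solution is realised from $\iota$ by the Markov policy proportional to $\nu(c,\cdot)$, since leakiness makes the linear system for that policy uniquely solvable. So these vectors form a compact convex set. It contains a strictly positive vector.

Let $\nu$ maximise $\sum_{c,a}\ln\nu(c,a)$ over this set, and let $\bar\pi$ be its Markov policy. First-order optimality gives $\sum_{c,a}\nu'(c,a)/\nu(c,a)\le G$ for every $\nu'$ in the set. Under $\bar\pi$, the expected number of visits to $c$ is at most $1/\kappa(c)$. Thus $\gamma(c,a)\le1/\nu(c,a)$, which proves (4). In particular $\gamma\le G$. Since $\kappa\ge1/H$, we also have $\bar\pi(a|c)\ge1/(HG)$.

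**Step 2: the test.** Let $\pi'_c$ be the given test for $B_c$. We define policies $\pi_c$ that track the state of $B$, starting at $c$. The policy $\pi_c$ does one of three things.

- With probability $1-\beta$, it takes one step with $\bar\pi$. It then continues with $\pi_{c'}$, where $c'$ is the new state.
- With probability $\beta/2$, it follows $\pi'_c$ for the rest of the episode.
- With probability $\beta/2$, it picks a uniform state $c'$ and follows a policy that maximises the probability of reaching $c'$ in $B$. On arrival, which is immediate if $c'=c$, it continues with $\pi_{c'}$.

We will show that $\pi_{c_0}$ is the required test. Fix a model $M$, and put

$$u(x,c)=d_{\pi_c}(M_x,B_c),\qquad J(c,s)=|\{x:u(x,c)\le s\}|.$$

For a function $f$ on pairs of states, let

$$\Gamma f(x,c)=(1-\beta)\sum_{a,y}\bar\pi(a|c)B(y|c,a)f(xay,cay).$$

Since $d_\pi$ is affine in $\pi$, Lemma 1(b) gives four inequalities:

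$$u\ge\Gamma u,\tag{5}$$

$$u(x,c)\ge\frac1{2HG}\,\mathrm{TV}\big(M(\cdot|x,a),B(\cdot|c,a)\big)\quad\text{for every }a,\tag{6}$$

$$u(x,c)\ge\frac\beta2\,d_{\pi'_c}(M_x,B_c),\tag{7}$$

$$u(x,c)\ge\frac\beta{2N}\,\mathbb E\big[u(xh,c');\ c'\text{ is reached}\big]\quad\text{for every }c'.\tag{8}$$

In (8), $h$ is the history generated by $B$ on the way from $c$ to $c'$. Its distribution does not depend on $x$.

**Step 3: states with small $u$ persist.** Say that $c'$ is *accessible* from $c$ if some policy reaches it from $c$ with probability at least $\varphi/n^2$. In that case, for every $s>0$,

$$J(c',Ws)\ge J(c,s).\tag{9}$$

To see this, sum (8) over $S=\{x:u(x,c)\le s\}$. Conditional on reaching $c'$, the expectation of $\sum_{x\in S}u(xh,c')$ is at most $2n^4H^2s/\varphi\le Ws$. So some $h$ has $u(xh,c')\le Ws$ for all $x\in S$. The states $xh$ are distinct, which proves (9).

**Step 4: a bound on the growth of $u$.** If $s>0$ and $u(x,c)\le s$, then every action $a$ satisfies

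$$\sum_yB(y|c,a)\big(u(xay,cay)-s\big)_+\le3\gamma(c,a)\sum_{x':\,u(x',c)\le s}u(x',c).\tag{10}$$

Let $S=\{x':u(x',c)\le s\}$, let $U=\sum_{x'\in S}u(x',c)$, and let $f=\min(u,s)$. By (5), $f\ge\Gamma f$.

The operator $\Gamma$ describes a run of $\bar\pi$ in $B$ that is also killed with probability $\beta$ at each step. Started at $c$, this run returns to $c$ with probability at least $1-\kappa(c)-\beta H\ge1-2\kappa(c)$. Let $h$ be the history up to the first return. Along the run, $f$ is a bounded non-negative supermartingale, with value zero after killing or termination. Optional stopping, from time $1$ to the first return, gives

$$\Gamma f(x',c)\ge\mathbb E[f(x'h,c);\ \text{the run returns}].$$

For each $h$, the states $x'h$ with $x'\in S$ are distinct. The set $S$ carries the $|S|$ smallest values of $f(\cdot,c)$, so $\sum_{x'\in S}f(x'h,c)\ge U$. Hence $\sum_{x'\in S}\Gamma f(x',c)\ge(1-2\kappa(c))U$.

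Now write $u=f+(u-s)_+$ and sum (5) over $S$. This gives

$$\sum_{x'\in S}\Gamma\big[(u-s)_+\big](x',c)\le2\kappa(c)U.$$

Keep only the term for state $x$ and action $a$, and divide by $(1-\beta)\bar\pi(a|c)$. Since $2/(1-\beta)\le3$, this proves (10).

**Step 5: a run of an arbitrary policy.** Put

$$\theta=\eta'/W,\qquad\theta_0=\theta W^{-13q},\qquad m=w/q.$$

Suppose that a state $x$ has $u(x,c_0)<\eta'W^{-14q}$. Then $u(x,c_0)\le\theta_0$. Fix any policy $\pi^*$. We must show that $d_{\pi^*}(M_x,B)\le\xi'+5\varphi$.

Draw an episode from $B^{\pi^*}$, and put $c_t=c_0h_t$, $x_t=xh_t$ and $\gamma_t=\gamma(c_t,a_t)$. Define

$$s_t=\max\big(\theta_0,u(x_0,c_0),\dots,u(x_t,c_t)\big),\qquad\lambda_t=s_{t+1}/s_t\ge1,$$

with $s_{t+1}=s_t$ if step $t$ terminates. Note that $s_0=\theta_0$.

Call step $t$ *crowded* if $J(c_t,s_t)-J(c_t,s_t/W)\ge m$, and *sparse* otherwise. The sum on the right of (10), at $c=c_t$ and $s=s_t$, is always at most $ns_t$. At a sparse step it is at most $(m+n/W)s_t\le2ms_t$. Therefore

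$$\mathbb E[\lambda_t-1\mid h_t,a_t]\le\begin{cases}3n\gamma_t&\text{at every step,}\\6m\gamma_t&\text{at a sparse step.}\end{cases}\tag{11}$$

Let $k=\lceil\log_2(1/\varphi)\rceil$. Each of the following four events fails with probability at most $\varphi$.

*(E1) Whenever $t\le t'$, the state $c_{t'}$ is accessible from $c_t$.* For each inaccessible ordered pair, the probability of visiting the first state and later the second is below $\varphi/n^2$. There are at most $n^2$ pairs.

*(E2) Every $\lambda_t$ is at most $W$.* By (11), (4) and Markov's inequality, the failure probability is at most $3nG/(W-1)\le\varphi$.

*(E3) The total cost is at most $3kG$.* Cut the episode into blocks, closing a block as soon as its cost exceeds $2G$. Each block costs at most $3G$. By (4), each block is closed with conditional probability at most $1/2$. A total above $3kG$ requires $k$ closed blocks, which has probability at most $2^{-k}\le\varphi$.

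*(E4) The product of $\lambda_te^{-6m\gamma_t}$ over the sparse steps is at most $1/\varphi$.* By (11), the partial products form a non-negative supermartingale, and the maximal inequality applies.

**Step 6: total growth.** Let $T$ be the first time $t$ at which $s_t>\theta$ or $J(c_t,\theta)\ge2w$. Assume (E1)–(E4) and $T<\infty$. We show that $s_T\le\theta$.

First consider the sparse steps. Since $mG\le q$, events (E3) and (E4) bound the product of their $\lambda_t$ by $e^{18kq}/\varphi$. We have $e^k\le(2/\varphi)^{1.45}$ and $2/\varphi\le W^{1/4}$. So this product is at most $W^{7q}$.

Now consider the crowded steps before $T$. Let $t_1$ be the first of them, and let $t_{i+1}$ be the first of them with $s_{t_{i+1}}\ge W^2s_{t_i}$. Then $J(c_{t_1},s_{t_1})\ge m$. By crowdedness, (E1) and (9),

$$J(c_{t_{i+1}},s_{t_{i+1}})\ge m+J(c_{t_{i+1}},Ws_{t_i})\ge m+J(c_{t_i},s_{t_i}).$$

These counts are below $2w$, because $t_i<T$. So there are at most $2w/m=2q$ indices $t_i$.

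Assign each crowded step $t<T$ to the latest $t_i\le t$. Then $s_t<W^2s_{t_i}$, and $s_{t+1}\le W^3s_{t_i}$ by (E2). Since the sequence $s_t$ is non-decreasing, the product of $\lambda_t$ over the steps assigned to $t_i$ is at most $W^3$. All crowded steps before $T$ thus contribute at most $W^{6q}$. Altogether,

$$s_T\le\theta_0W^{7q}W^{6q}=\theta.$$

**Step 7: conclusion.** Under (E1)–(E4), a finite $T$ must therefore satisfy both $J(c_T,\theta)\ge2w$ and $u(x_T,c_T)\le\theta$. Choose a set $Z$ of $2w$ states that contains $x_T$ and has $u(x',c_T)\le\theta$ for all $x'\in Z$. By (7),

$$\sum_{x'\in Z}d_{\pi'_{c_T}}(M_{x'},B_{c_T})\le2nH^2\theta<\eta'.$$

The given test yields $d(M_{x_T},B_{c_T})\le\xi'$.

At every step $t<T$, whether or not the four events hold, $u(x_t,c_t)\le\theta$. So (6) gives $\Delta_t\le2HG\theta$. By the upper bound of Lemma 1(b),

$$d_{\pi^*}(M_x,B)\le2H^2G\theta+\xi'+4\varphi\le\xi'+5\varphi.\qquad∎$$

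### Proof of Theorem 1

Take $\varphi=\xi/(6\ell)$ and $\eta_j=W^{-16qj}$. We show, for $j=0,\dots,\ell$, that every leaky process has a $(2^{\ell-j},\eta_j,6\varphi j)$-test. The case $j=\ell$ gives the theorem. The case $j=0$ is vacuous, since $2^\ell>n$.

Let $j\ge1$, $w=2^{\ell-j}$ and $r=\eta_j$. Suppose that $Q$ has no such test. Call a pair $(M,Z)$ with $|Z|=w$ *far* if some $x\in Z$ has $d(M_x,Q)>6\varphi j$. Put

$$F_{M,Z}(\pi)=\sum_{x\in Z}d_\pi(M_x,Q).$$

The closed sets $\{\pi:F_{M,Z}(\pi)\ge r\}$, over all far pairs, have empty intersection. By compactness, this already holds for finitely many far pairs $(M^i,Z^i)$. Their functions $F$ are affine and continuous on a compact convex set. The minimax theorem thus gives probabilities $\mu_i$ such that

$$\sum_i\mu_iF_{M^i,Z^i}(\pi)<r\quad\text{for every }\pi.\tag{12}$$

Lemma 2 provides an automaton $B$ with at most $n/w$ states. Since $j\le\ell\le n$ and $q\le n|A|$, we have $\ln(e/r)\le17n^2|A|\ln W$. Since $W\ge119n^4|A|H$, it follows that

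$$r+d(Q,B)\le r(1+W\ln W)\le rW^2\le\eta_{j-1}W^{-14q}\le\varphi.\tag{13}$$

By induction, every $B_c$ has a $(2w,\eta_{j-1},6\varphi(j-1))$-test. Let $\pi$ be the test for $B$ given by Lemma 3. By (12), some $i$ has $F_{M^i,Z^i}(\pi)<r$. For every $x\in Z^i$, (13) gives $d_\pi(M^i_x,B)<\eta_{j-1}W^{-14q}$. Hence

$$d(M^i_x,Q)\le d(M^i_x,B)+d(B,Q)\le6\varphi(j-1)+5\varphi+\varphi=6\varphi j.$$

This contradicts the fact that $(M^i,Z^i)$ is far. ∎

### Proof of Theorem 2

Let $M$ be the model obtained from the environment by adding the artificial termination. It lowers the value of any policy by at most $L^2/H\le\epsilon/2$, and never raises it. Indeed, the $t$-th reward is lost with probability at most $t/H$, and the original episode length $\tau$ satisfies

$$\mathbb E\sum_{t=1}^\tau t=\sum_{s\ge1}\mathbb E[\tau-s+1;\ \tau\ge s]\le L\sum_{s\ge1}\Pr(\tau\ge s)\le L^2.$$

Put $\alpha=1/(HK)$. Define $\tilde M$ with the transitions of $M$, rounding each $(1-\alpha)M(y|x,a)$ with $y\in Y$ up to a multiple of $\alpha/(2|Y|)$. The probability left for $\zeta$ is at least $(1-\alpha)M(\zeta|x,a)+\alpha/2\ge1/H$. So $\tilde M\in\mathcal F$, up to renaming states. Each of its response probabilities is at least $1-\alpha$ times that of $M$. Counting transitions and probabilities gives

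$$\ln|\mathcal F|\le n|A||Y|\ln(3n|Y|HK).$$

The mixture $Q_k$ is a leaky process, since its response distribution at each history is an average of those of the models. At histories impossible under the mixture, we let it terminate.

The product of the probabilities that $Q_1,\dots,Q_K$ assign to the observed episodes is the average likelihood over $\mathcal F$. It is at least $1/|\mathcal F|$ times the likelihood under $\tilde M$. The $K$ episodes have at most $HK$ recorded steps in expectation, so

$$\sum_{k=1}^K\mathbb E\,\mathrm{KL}\big(M^{\pi_{Q_k}}\,\|\,Q_k^{\pi_{Q_k}}\big)\le\ln|\mathcal F|+HK\ln\frac1{1-\alpha}\le\ln|\mathcal F|+2.$$

By Theorem 1 and Lemma 1(d), a uniformly random $k$ satisfies

$$\Pr\big(d(M,Q_k)>\xi\big)\le\frac{H(\ln|\mathcal F|+2)}{2K\eta^2}.$$

Choose $K=O(D\ln D)$, where $D=Hn|A||Y|/\eta^2$, so that this is at most $1/10$.

By Hoeffding's inequality, with probability at least $1-\delta$ more than half of the candidates are within $\xi$ of $M$. Line 5 then finds a candidate, and any candidate it can choose is within $3\xi$ of $M$. By Lemma 1(d), the returned policy is suboptimal in the environment by at most $6H\xi+L^2/H\le\epsilon$. Substituting $H$, $\xi$ and $\eta$ into $O(K\log(2/\delta))$ gives the stated bound. ∎

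### A lemma for the hard domains

**Lemma 4.** *Let $z$ be random. Suppose that each process $M^z$ pays total reward $0$ or $1$ in an episode, and has optimal value at least $1/2$. Suppose that there is a process $P$, independent of $z$, such that under any policy the episodes of $P$ and $M^z$ can be coupled to coincide unless $M^z$ pays. If $\mathbb E_z[v_{M^z}(\pi)]\le p$ for every fixed $\pi$, then the sample complexity for $\epsilon=1/4$ and $\delta=1/2$ is at least $1/(2p)-4$.*

*Proof.* Run the agent on $P$ for $K$ episodes. The policies it plays and the policy $\hat\pi$ it returns are independent of $z$. A coupled run on $M^z$ differs from this run with probability at most $Kp$. By Markov's inequality, $\Pr(v_{M^z}(\hat\pi)\ge1/4)\le4p$. So the success probability, averaged over $z$, is at most $(K+4)p$. ∎

### Proof of Theorem 3

**Case $|A|\le32$.** Square Lock is reversible, has at most $n$ states, and lasts at most $w+1$ steps. The height $j$ can reach $w$ only by increasing at each of the first $w$ steps. So exactly the action string $z$ is rewarded. Let $P$ run for $w$ steps without reward and then terminate. Lemma 4 applies with $p=|A|^{-w}$, and $w=\Omega(\sqrt{n|A|})$ in this range.

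**Case $|A|\ge33$.** In Timed Lock we have $4\le b\le n/8$, so $k\ge2$ and $w=bk=\Omega(\sqrt{n|A|})$. There are $k(w+1)\le2bk^2\le n$ states. The expected number of steps from any state is at most $2bk\le n$. Each letter shifts $i$ by a fixed amount and permutes $j$, so the automaton is reversible.

Playing $z$ is rewarded unless $k$ ticks occur in $w$ steps. The expected number of ticks in $w$ steps is $k/2$. So the optimal value is at least $1/2$.

Let $P$ produce the same ticks, end at the $k$-th tick, and never pay. Fix a policy. Its actions in $P$ are independent of $z$. To reach $j=w$ in the coupled run, it must play $z$ as a subsequence. There are two cases to bound.

- The first $bw$ actions contain at most $\binom{bw}{w}\le(eb)^w$ subsequences of length $w$. There are at least $(|A|-1)^w\ge(8b)^w$ secrets. So these actions contain $z$ with probability at most $(e/8)^w\le e^{-w}$.
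- An episode with more than $bw$ actions has fewer than $k$ ticks in its first $bw$ steps. The expected number in $bw$ trials is $w/2\ge2k$. By Chernoff's bound, this has probability at most $e^{-w/16}$.

Lemma 4 applies with $p=2e^{-w/16}$. ∎

### Proof of Theorem 4

Slippery Ladder has $2(w+1)\le n$ states, at most $n^4$ observations, and at most $6w\le3n$ expected steps. A policy that knows $z$ can track the side and flip whenever it is $1$. Without termination, it reaches height $w$ in at most $3w$ expected steps. Termination therefore intervenes with probability at most $1/2$, and the optimal value is at least $1/2$.

Let $P$ have the same observation probabilities, terminate with probability $1/(6w)$ at every step, and never pay. Fix a policy, run it on $P$, and track $(j,s)$ by the rules of the ladder, extended above height $w$. The visible history is independent of $z$. An episode survives $w^2$ steps with probability at most $e^{-w/6}$. It remains to bound the probability of reaching height $w$ within $w^2$ steps, and for this we may switch termination off.

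**Rounds.** Cut the run into *rounds*, each ending with a non-zero observation. Call a round *fresh* if it is not the first, and the observation that ended the previous round had not appeared earlier. Among the first $w^2$ non-zero observations, each is a repeat with conditional probability at most $w^{-2}$. A union bound over sets of $\lfloor w/2\rfloor$ repeats shows that, except with probability $1/\lfloor w/2\rfloor!$, at most $w/2$ of the first $w^2$ rounds are not fresh.

Give each completed round a *score* $X$. It is $+1$ if the last *move* of the round is made on side $0$, and $-1$ otherwise. Subtract a further $1$ if the first *move* of the round shows $0$ and is made on side $1$. A round that never visits height $0$ changes the height by at most $X$. A round that visits height $0$ ends at height at most $1$.

**Drift.** Consider a fresh round. Condition on the visible history up to its start, and on the bits of $z$ for all earlier observations except the most recent one. This determines all earlier scores. The side at the start of the round is a fair bit, independent also of everything visible during the round.

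If the first *move* ends the round, then $X$ is uniform on $\{1,-1\}$. Otherwise, given the visible events of the completed round, $X$ is uniform on $\{1,-2\}$ or on $\{0,-1\}$, according to the parity of the flips between its first and last *move*. Each of the two alternatives for the first *move* has probability at most $1/2$. Therefore

$$\mathbb E\big[(5/4)^X;\ \text{the round is completed}\big]\le\frac12\cdot\frac{5/4+4/5}2+\frac12\cdot\frac{5/4+16/25}2<1.$$

From any starting round, the running product of $(5/4)^X$ over fresh rounds is thus a non-negative supermartingale, set to zero if a round is never completed.

**Conclusion.** Suppose that height $w$ is reached within $w^2$ steps. The rounds after the last one that visits height $0$, up to that moment, have total score at least $w-1$. If at most $w/2$ of them are not fresh, the fresh ones have total score at least $w/2-1$. The maximal inequality and a union bound over the starting round give

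$$\mathbb E_z[v_{M^z}(\pi)]\le e^{-w/6}+\frac1{\lfloor w/2\rfloor!}+w^2(4/5)^{w/2-1}=\exp(-\Omega(n)).$$

Lemma 4 completes the proof. ∎
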